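\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath}
\newtheorem{theorem}{Theorem}[section]
\begin{document}

\title{An elementary proof of consistency for\\ threshold estimation based on $p$--values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sen, Banerjee and Michailidis (2010) estimate the point at which a regression function leaves its baseline by fitting a stump to $p$--values. Their main theorem states that the fit is consistent as the numbers of doses and of replicates grow at arbitrary relative rates, whether the levels of the stump are prescribed or estimated. We prove this theorem, under its original hypotheses, in less than a page. A telescoping sum controls the noise, the least squares inequality bounds the error of the fit, and two design points then determine all three parameters. The proof uses no empirical process theory, no argmin theorem and no population criterion. With a few more lines it also covers composite hypotheses, a sigmoidal working model, and $p$--values computed from an estimated baseline and variance.
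\end{abstract}

\section{Introduction and Problem Formulation}

A drug often has no effect until its dose passes a critical level, and the delay in a queueing system may remain flat until the load does the same. Both situations are described by a regression function $\mu$ on $[0,1]$ with
\begin{equation}\label{eq:model}
\mu(x)=\tau_0 \ \mbox{ for } x\le d^0, \qquad \mu(x)>\tau_0 \ \mbox{ for } x>d^0,
\end{equation}
where the threshold $d^0\in(0,1)$ is to be estimated. Doses $X_1,\ldots,X_n$ are drawn independently from a density $p_X$ on $[0,1]$. At each dose one observes $m$ responses $Y_{ij}=\mu(X_i)+\epsilon_{ij}$, $j=1,\ldots,m$, with centered errors.

Sen, Banerjee and Michailidis (2010), henceforth SBM, test at each dose whether $\mu$ is at its baseline. For large $m$, the resulting $p$--values have mean near $1/2$ up to $d^0$ and mean near $0$ beyond it. SBM fit a stump (a step function with one jump) to these $p$--values by least squares, and their Theorem 2.1 asserts that the fit is consistent.

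Their proof compares three criterion functions and the minimizers of each: the empirical criterion, its expectation for fixed $m$, and the limit of that expectation. It needs an argmin theorem and a lower bound, uniform in $m$, on how well the minima are separated. Because the law of the data changes with $m$, it also needs entropy bounds for VC classes and a Glivenko--Cantelli theorem that is uniform in the underlying distribution (van der Vaart and Wellner (1996), Theorem 2.8.1).

Later work has concentrated on the stump with levels $1/2$ and $0$. Mallik, Sen, Banerjee and Michailidis (2011) rewrite its criterion as a cumulative sum and extend the method to unreplicated data, for which Mallik, Banerjee and Sen (2013) obtain rates and limit distributions. Mallik, Banerjee and Woodroofe (2013) prove consistency of a two-dimensional analogue through uniform convergence and the argmin continuous mapping theorem. Stumps with estimated levels are studied by Bai (1994), who uses a H\'ajek--R\'enyi inequality to treat a shift in the mean of a linear process, and by Banerjee and McKeague (2007), who use empirical process methods for a fixed smooth regression curve. Hu\v{s}kov\'a, Neumeyer and Selk (2026) propose other estimators of a gradual threshold, whose consistency again rests on uniform convergence of a criterion.

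This paper gives a direct proof of both parts of the theorem of SBM. It rests on three observations. (i) If the $p$--values are centered at their \emph{limiting} mean, no population criterion or population minimizer is needed. (ii) The centered $p$--values are bounded, so the square of their largest partial sum is controlled by the \emph{average} of the absolute partial sums. A variance bound then replaces the uniform law of large numbers. (iii) A stump that is nearly correct at one point just left of $d^0$ and at one point just right of it has all three parameters nearly correct. This replaces both the argmin theorem and the separation bound.

The tools behind these observations are classical. The least squares inequality used below is the ``basic inequality'' of van de Geer (2000). The telescoping bound is a discrete form of $\sup h^2\le 2\int|hh'|$, valid when $h(0)=0$. Locating jumps from an $L_2$ bound is also a known device; see, for example, Lemma 4.7 of Boysen and Munk (2008). Our contribution is the short route through them to the full theorem.

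Section \ref{sec:known} states the theorem and some by-products of its proof, and Section \ref{sec:unknown} treats an estimated baseline. Section \ref{sec:conc} discusses the scope of the argument. The proofs of the theorems are in the Appendix.

\section{The stump fit: the known $\tau_0$ case}\label{sec:known}

Let $Z_{im}\in[0,1]$ be the exact or approximate $p$--value computed at $X_i$. As in SBM, for each $m$ the pairs $(X_i,Z_{im})$, $i=1,\ldots,n$, are i.i.d. For $\theta=(\alpha,\beta,d)$ put
\[
\xi_\theta(x)=\alpha\,1(x\le d)+\beta\,1(x>d),\qquad
\mathbb{M}_{m,n}(\theta)=\frac1n\sum_{i=1}^n\{Z_{im}-\xi_\theta(X_i)\}^2 .
\]
The procedure has two versions.
\begin{enumerate}
\item \emph{Prescribed levels.} Given non-negative constants $\alpha_m\to1/2$ and $\beta_m\to0$, let $\hat d_{m,n}$ minimize $\mathbb{M}_{m,n}(\alpha_m,\beta_m,d)$ over $d\in[0,1]$.
\item \emph{Estimated levels.} Let $\hat\theta_{m,n}$ minimize $\mathbb{M}_{m,n}(\theta)$ over $\theta\in[0,1]^3$.
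\end{enumerate}
Minimizers exist, since $d$ can split the sample in only finitely many ways, and any of them may be chosen. Throughout, $m,n\to\infty$ means that $\min(m,n)\to\infty$.

\begin{theorem}[SBM, Theorem 2.1]\label{thm:main}
Let $\nu_m(x)=E(Z_{1m}\,|\,X_1=x)$ and $\nu(x)=\frac12\,1(x\le d^0)$. Suppose that (a) $\nu_m(x)\to\nu(x)$ for each $x$, and (b) $p_X>\kappa>0$ on $[d^0-l,d^0+l]$ for some $l>0$. Then, as $m,n\to\infty$,
\begin{enumerate}
\item[(i)] $\hat d_{m,n}\stackrel{p}{\rightarrow}d^0$;
\item[(ii)] $\hat\theta_{m,n}\stackrel{p}{\rightarrow}(1/2,0,d^0)$.
\end{enumerate}
\end{theorem}

The two parts are proved together, in three steps, at the start of the Appendix. The rest of this section draws on those steps and is not needed for the theorem.

{\bf A finite sample bound:} Let $\Delta_m=E|\nu_m(X_1)-\nu(X_1)|$ and $0<\delta\le\min(l,1/4)$. Then, for all $m$ and $n$,
\begin{equation}\label{eq:finite}
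P\left\{\|\hat\theta_{m,n}-(1/2,0,d^0)\|_\infty>\delta\right\}\le
\frac{8}{n\kappa\delta}+\frac{16\,(2\Delta_m+n^{-1/2})^{1/2}}{\kappa\delta^3}.
\end{equation}
Indeed, in the notation of the proof, the event (\ref{eq:good}) with $\rho_m=0$ can fail only if $\pi_n\le\kappa\delta/2$ or $8R\ge\kappa\delta^3/2$. Chebyshev's inequality for the two binomial proportions defining $\pi_n$ gives the first term. Markov's inequality and (\ref{eq:ER}) give the second.

{\bf Composite hypotheses:} In Theorem 2.3 of SBM, $\nu_m(x)$ tends to $1$ for $x<d^0$ and to $0$ for $x>d^0$, and $\alpha_m\to1$. The proof applies with the level $1/2$ replaced by $1$ throughout. The behavior of $\nu_m$ at the single point $d^0$ does not affect $\Delta_m$.

{\bf A sigmoidal working model:} SBM also fit the curves
\[
\psi_{d,a}(x)=\left[1+\exp\{a\max(x-d,0)\}\right]^{-1},\qquad d\in[0,1],\ a\ge0,
\]
and state without a detailed proof that the fitted $d$ is consistent under (a) and (b). To prove this, let $f=\psi_{d,a}$ minimize the mean squared residual up to $o_p(1)$. Put $f_k=f(X_k)$ for the sorted design and $f_{n+1}=0$. Since $f$ is non-increasing with values in $[0,1/2]$, summation by parts gives
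\[
|\langle e,f\rangle|=\Big|\sum_{k=1}^n(f_k-f_{k+1})S_k\Big|\le R/2 .
\]
As $\psi_{d^0,a}\to\nu$ pointwise when $a\to\infty$, Step 2 with $g=\nu$ yields $\|f-\nu\|\stackrel{p}{\rightarrow}0$. For $\delta\le\min(l,1/6)$, the points $u,v$ of Step 3 therefore exist with probability tending to one, and satisfy $f(u)>1/3$ and $f(v)<1/6$. Hence $a(u-d)<\log2$ and $a(v-d)>\log5>2\log2$. It follows that $2u-v<d<v$, and so $|d-d^0|\le3\delta$.

\section{The Case of an Estimated $\tau_0$}\label{sec:unknown}

When the baseline or the error variance is estimated from the whole sample, the $p$--values are dependent. They are nevertheless uniformly close to independent ones, and this is enough for our argument. Write $\bar Y_{i\cdot}=m^{-1}\sum_jY_{ij}$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{theorem}\label{thm:plugin}
Assume (\ref{eq:model}) and condition (b). Let the vectors $(X_i,\epsilon_{i1},\ldots,\epsilon_{im})$ be i.i.d. Given $X_i=x$, let the errors $\epsilon_{ij}$ be i.i.d.\ from a law, depending only on $x$, with mean $0$ and finite variance. Suppose that the estimates $\tilde\tau$ and $\tilde\sigma>0$ satisfy $\sqrt m(\tilde\tau-\tau_0)\stackrel{p}{\rightarrow}0$ and $\tilde\sigma\stackrel{p}{\rightarrow}s$ for some constant $s>0$. Then both conclusions of Theorem \ref{thm:main} hold for the stumps fitted to
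\[
\tilde Z_i=1-\Phi\{\sqrt m(\bar Y_{i\cdot}-\tilde\tau)/\tilde\sigma\},\qquad i=1,\ldots,n.
\]
\end{theorem}

{\bf Remark:} Under (b), this gives the conclusions of Theorems 2.2 and 3.1 of SBM. Those statements do not list (b), but some such condition is necessary, because the criterion is constant in $d$ on any interval free of design points. The choice $\tilde\sigma=1$ gives Theorem 1 of Mallik et al.\ (2011).

\section{Concluding Discussion}\label{sec:conc}

The proof of Theorem \ref{thm:main} is deterministic apart from two facts: the quantity $R$ in (\ref{eq:tele}) tends to $0$, and each one-sided neighborhood of $d^0$ receives a positive fraction of the design. Conditional independence of the $p$--values is used only to bound the variance of a sum, so it would be enough for them to be uncorrelated given the design, with means $\nu_m(X_i)$.

The argument is aimed at consistency, and (\ref{eq:finite}) is not meant to give sharp rates. We have also taken $\tilde\tau$ as given in Section \ref{sec:unknown}. The construction of such an estimate is a separate result of SBM (their Theorem 3.2), which is neither used nor reproved here.

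\section{Appendix}

{\bf Proof of Theorem \ref{thm:main}:} Write $Z_i=Z_{im}$ and relabel the pairs so that $X_1\le\cdots\le X_n$. Identify a function with its vector of values at the design points, and put $\langle y,z\rangle=n^{-1}\sum_iy_iz_i$ and $\|y\|^2=\langle y,y\rangle$.

{\it Step 1: The noise is nearly orthogonal to every stump.} Let $e_i=Z_i-\nu(X_i)$ and $S_k=n^{-1}(e_1+\cdots+e_k)$, with $S_0=0$. Since $|e_j|\le1$, telescoping gives, for every $k$,
\begin{equation}\label{eq:tele}
S_k^2=\frac1n\sum_{j=1}^ke_j\,(S_j+S_{j-1})\le R^2,\qquad\mbox{where } R=\Big(\frac2n\sum_{j=1}^n|S_j|\Big)^{1/2}.
\end{equation}
The relabeling depends only on the design. Given the design, the $Z_i$ are therefore independent, with means $\nu_m(X_i)$ and variances at most $1/4$. So each $S_j$ has conditional mean at most $n^{-1}\sum_{i=1}^n|\nu_m(X_i)-\nu(X_i)|$ in absolute value, and conditional standard deviation at most $1/(2\sqrt n)$. Hence
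\begin{equation}\label{eq:ER}
E R^2\le 2\int_0^1|\nu_m(x)-\nu(x)|\,p_X(x)\,dx+\frac1{\sqrt n}.
\end{equation}
By (a) and bounded convergence, the right side tends to $0$ as $m,n\to\infty$. Thus $R\stackrel{p}{\rightarrow}0$. Moreover, for any $\theta=(\alpha,\beta,d)\in[0,1]^3$, with $k=\#\{i:X_i\le d\}$,
\begin{equation}\label{eq:orth}
|\langle e,\xi_\theta\rangle|=|(\alpha-\beta)S_k+\beta S_n|\le2R .
\end{equation}

{\it Step 2: The fitted stump is close to $\nu$.} Let $f$ be the fitted stump. In part (i), take $m$ so large that $\alpha_m,\beta_m\le1$, and put $g=\xi_{(\alpha_m,\beta_m,d^0)}$. In part (ii), put $g=\nu$. In both parts $\rho_m=\sup_x|g(x)-\nu(x)|\to0$, and $g$ competes with $f$ in the minimization, so that $\|Z-f\|^2\le\|Z-g\|^2$. Substituting $Z=\nu+e$, expanding, and using (\ref{eq:orth}), we get
\begin{equation}\label{eq:basic}
\|f-\nu\|^2\le\|g-\nu\|^2+2\langle e,f-g\rangle\le\rho_m^2+8R .
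\end{equation}

{\it Step 3: Two design points determine the parameters.} Fix $0<\delta\le\min(l,1/4)$. Let $\pi_n$ be the smaller of the proportions of design points in $(d^0-\delta,d^0]$ and in $(d^0,d^0+\delta]$. Its law does not depend on $m$. By (b) and the weak law of large numbers, it converges in probability to a limit of at least $\kappa\delta$. So, with probability tending to one,
\begin{equation}\label{eq:good}
\rho_m^2+8R<\delta^2\pi_n .
\end{equation}
On this event each of the two intervals contains a design point at which $|f-\nu|<\delta$, since otherwise $\|f-\nu\|^2\ge\delta^2\pi_n$, contrary to (\ref{eq:basic}). Call these points $u$ and $v$, so that
\[
d^0-\delta<u\le d^0<v\le d^0+\delta,\qquad |f(u)-1/2|<\delta,\qquad |f(v)|<\delta .
\]
Then $f(u)>1/4>f(v)$, so the stump $f=\xi_{(\alpha,\beta,d)}$ jumps between $u$ and $v$. That is, $u\le d<v$, $\alpha=f(u)$ and $\beta=f(v)$. Each coordinate of $(\alpha,\beta,d)$ is thus within $\delta$ of the corresponding coordinate of $(1/2,0,d^0)$, whichever minimizer was chosen. This proves (i) and (ii). \hfill$\Box$

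{\bf Proof of Theorem \ref{thm:plugin}:} Put $T_i=\sqrt m(\bar Y_{i\cdot}-\tau_0)/s$ and $Z_{im}=1-\Phi(T_i)$. Given $X_i=x$, the central limit theorem shows that $T_i$ has a centered normal limit if $x\le d^0$, and tends to $+\infty$ in probability if $x>d^0$. Since $\Phi-1/2$ is odd, bounded and continuous, the $Z_{im}$ satisfy (a), and Step 1 applies to them.

Now $\tilde Z_i=1-\Phi(AT_i+B)$, where $A=s/\tilde\sigma\stackrel{p}{\rightarrow}1$ and $B=\sqrt m(\tau_0-\tilde\tau)/\tilde\sigma\stackrel{p}{\rightarrow}0$. The bounds $\phi(t)\le1$ and $|t|\phi(t)\le1$ give $|\Phi(At+B)-\Phi(At)|\le|B|$ and $|\Phi(At)-\Phi(t)|\le|\log A|$ for all $t$. Hence
\[
\max_i|\tilde Z_i-Z_{im}|\le\gamma\equiv|B|+|\log A|\stackrel{p}{\rightarrow}0 .
\]
Fitting the stump to $\tilde Z$ replaces $e$ in (\ref{eq:basic}) by $e+(\tilde Z-Z)$. As $|f-g|\le1$, this adds at most $2\gamma$ to the right side. Step 3 then applies with $\rho_m^2+8R+2\gamma$ in place of $\rho_m^2+8R$. \hfill$\Box$

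\section*{References}

Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Series Analysis} {\bf 15}, 453--472.

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. {\it Ann. Statist.} {\bf 35}, 543--574.

Boysen, L. and Munk, A. (2008). Jump estimation in inverse regression. arXiv:0803.2119.

Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. {\it Electron. J. Statist.} {\bf 7}, 2477--2515.

Mallik, A., Banerjee, M. and Woodroofe, M. (2013). Baseline zone estimation in two dimensions. arXiv:1312.6414.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. {\it Biometrika} {\bf 98}, 887--900. arXiv:1106.1916.

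Sen, B., Banerjee, M. and Michailidis, G. (2010). Threshold estimation based on a $P$-value framework. arXiv:1008.4316.

van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

\end{document}
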